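\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cX}{\mathcal{X}}
\newcommand{\hX}{\hat{\mathcal{X}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\var}{\operatorname{var}}

\title{A Short Proof of the Extreme Value Limit for Multiscale Tests of
Conditional Moment Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Armstrong and Chan on the
extreme value limit of a multiscale statistic for conditional moment
inequalities. We group the rectangles scanned by the statistic into blocks on
which it behaves like a single log likelihood ratio. One change of measure then
gives the probability that a block exceeds the critical value, and the
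Cauchy--Schwarz inequality bounds the probability that two blocks do. No
extreme value theory for random fields is used. The result is uniform in the
underlying distribution, allows smaller windows than the original, and does not
require a continuous covariate density. We also show that an upper bound on this
density, which the original proof uses but the original statement omits, cannot
be dropped when there are two or more covariates.
\end{abstract}

\section{Introduction}

This paper revisits the main result of \citet{AC}, henceforth AC. Those authors
test the restriction $E(m(W_i,\theta)|X_i)\ge 0$ with the most negative
studentized average of $m(W_i,\theta)$ over rectangles in covariate space whose
sides are at least $t_n$. They show that this statistic has a type I extreme
value limit when the restriction binds everywhere, and that the same limit gives
a valid critical value throughout the null.

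The difficulty is that nearby rectangles are strongly dependent, the data are
not gaussian, and the smallest rectangles may hold only a power of $\log n$
observations. AC appeal to a general theorem of \citet{CL} on maxima of
asymptotically gaussian fields. They check its six conditions, which involves a
moderate deviation theorem, a conditional limit theorem for the local field and
several tail equicontinuity bounds. They then give further arguments for long
rectangles, for rectangles near edges, and for vector valued moments.

We replace both the general theorem and the verification of its conditions by
two estimates and a count. At a threshold $z$, the usual approach studies
rectangles whose faces move by a fraction of order $z^{-2}$ of the side length.
We let the faces move much farther, but still by a fraction that is
$o(z^{-1})$. On such a block, the constant in the tail probability comes from the
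law of large numbers, so there is no limiting field to identify. There is also
room to leave gaps between blocks, which makes a crude bound on joint
exceedances sufficient. That bound covers different moments as well. The results
we import are the inequalities of Berry--Esseen, Doob and Bernstein and the
Chen--Stein Poisson approximation.

\subsection{Related Literature}

For gaussian noise, extreme value limits for multiscale scans were obtained by
\citet{SV} on the line and by \citet{Kab} for rectangles; see also \citet{SA}.
Theorem 4 of \citet{Kab} is the white noise counterpart of the theorem of AC, and
its proof also rests on \citet{CL}. \citet{KW} treat iid nongaussian noise on the
line with the double sum method of \citet{Pic}. They observe that the gaussian
limit persists for windows much longer than $(\log n)^3$, and show that skewness
can matter at length $(\log n)^3$. Our condition on $t_n$ has the same exponent.

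Another route is gaussian approximation of the maximum, which \citet{KMW} use for
penalized scans with windows of more than $(\log n)^{12}$ observations. The sharp
bounds of \citet{CCKK} do much better. Applied directly after truncating the data
at a multiple of $\log n$, however, they ask for more than $(\log n)^5$
observations per window, while AC ask for more than $(\log n)^4$. This route also
leaves the gaussian extreme value problem to be solved.

Most of our ingredients are borrowed. The closest work in method is \citet{SY},
who analyze scans through likelihood ratios and a change of measure. The
splitting of the local field into one independent process per face appears, for
example, in \citet{Kab}. Combining a tilt with a normal approximation goes back
to Cram\'er and \citet{BR}. We use Wald's likelihood ratio identity at a first
passage time \citep[see][]{Sie}, and the iteration of Doob's inequality due to
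\citet{Cai}. Separating blocks by gaps is a classical device of Bernstein.
Conditioning on the covariates and sorting side lengths geometrically follow AC,
and the Poisson step follows \citet{Kab}. Our contribution is the choice of blocks
and the direct proofs of Lemmas \ref{one} and \ref{two} that it permits.

\subsection{Notation and Plan for Paper}

Rectangles are open and parallel to the axes. We write $|B|$ for the volume of a
set $B$, $\#B$ for the number of $i\le n$ with $X_i\in B$, and $E_n$ for a sample
mean. Vector inequalities hold in each coordinate. The relation $a_n\sim b_n$
means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that this ratio stays between two
positive constants. The letters $K$ and $\kappa$ denote large and small positive
constants that may change between occurrences.

Section \ref{setup} states the theorem, Section \ref{outline} describes the
argument, and Section \ref{concl} concludes. Appendix \ref{unif} states the
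uniform version of the theorem and Appendix \ref{proof} proves it. Appendix
\ref{unb} deals with unbounded densities.

\section{Setup and Asymptotic Distribution}\label{setup}

Let $(X_i,W_i)$, $1\le i\le n$, be iid with $X_i\in\mathbb R^d$. Fix $\theta$ and
put $Y_i=m(W_i,\theta)\in\mathbb R^{d_Y}$. Let $\mu_j(x)$ and $\sigma_j^2(x)$ be
the mean and variance of $Y_{i,j}$ given $X_i=x$. The null hypothesis is
\begin{equation}\label{null}
\mu_j(X_i)\ge0\quad\text{a.s., for }j=1,\dots,d_Y.
\end{equation}
Let $\hX$ be the convex hull of $X_1,\dots,X_n$, and let $\cR$ consist of the
rectangles in $\hX$ with every side at least $t_n$. The statistic $T_n$ has
components
\[
T_{n,j}=0\vee\sup_{R\in\cR}\frac{-E_nY_{i,j}I(X_i\in R)}
{\{E_nY_{i,j}^2I(X_i\in R)-[E_nY_{i,j}I(X_i\in R)]^2\}^{1/2}}.
\]

\begin{assumption}\label{assump}
~
\begin{itemize}
\item[a.)] There are constants $\lambda>0$, $M_\lambda<\infty$ and
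$\rho\in[0,1)$ such that, for all $j$ and all $j'\ne j$,
\begin{itemize}
\item[i.)] $E(e^{\lambda|Y_{i,j}|}\mid X_i)\le M_\lambda$ a.s.;
\item[ii.)] $\sigma_j^2$ is continuous and positive on the support $\cX$ of $X_i$;
\item[iii.)] $\operatorname{corr}(Y_{i,j},Y_{i,j'}\mid X_i)\le\rho$ a.s.
\end{itemize}
\item[b.)] The set $\cX$ is compact and convex with $|\cX|>0$. On $\cX$, the
density $f$ of $X_i$ is at least some $f_0>0$. If $d\ge2$, $f$ is also bounded above.
\item[c.)] $t_n\to0$ and $nt_n^d/|\log t_n|^3\to\infty$.
\end{itemize}
\end{assumption}

This differs from Assumption 2.1 of AC in two places. First, part (c) is weaker:
AC have the exponent $4$ in place of $3$. Second, part (b) bounds $f$ from above
when $d\ge2$. The printed statement in AC has no such bound, but their proof
takes $f$ to be both bounded and continuous (their Assumption B.2). Appendix
\ref{unb} shows that the printed statement is true for $d=1$ and false for every
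$d\ge2$. We do not need continuity in any dimension.

\begin{theorem}\label{main}
Let $\hat c_n=|\hX|/t_n^d$, $a_n=(2n\log\hat c_n)^{1/2}$ and
\[
b_n=2\log\hat c_n+(2d-\tfrac12)\log\log\hat c_n-\log(2\sqrt\pi).
\]
Under (\ref{null}) and Assumption \ref{assump}, for every $r\in\mathbb R^{d_Y}$,
\[
\liminf_nP(a_nT_n-b_n\le r)\ge G(r)\equiv\prod_{j=1}^{d_Y}\exp(-e^{-r_j}).
\]
If every $\mu_j$ vanishes on $\cX$, then $P(a_nT_n-b_n\le r)\to G(r)$.
\end{theorem}

In particular, the test of AC, which rejects when
$a_n\max_jT_{n,j}-b_n>\log d_Y-\log(-\log(1-\alpha))$, has asymptotic level
$\alpha$.

\section{Outline of the Argument}\label{outline}

This section is an informal guide to Appendix \ref{proof}. A block consists of
all rectangles that contain a fixed core and extend beyond it by at most a
fraction $\eta$ of each side. The region outside the core consists of $2d$ slabs,
one along each face, and some corners. For a threshold $z$, we choose
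$z^{-2}\ll\eta\ll z^{-1}$.

Because $z\eta\to0$, a standardized sum in the block exceeds $z$ essentially when
a log likelihood ratio $\ell$ exceeds $z^2/2$, with the same tilt for the whole
block. For the same reason the corners are negligible. The maximum of $\ell$ is
then its value on the core plus $2d$ independent random walk maxima $M_F$, one
for each slab $F$. The core has an exponential tail near $z^2/2$, so the
probability of an exceedance is the normal tail at $z$ times
$\prod_FEe^{M_F}$.

Under the tilted measure, the walk in $F$ has total drift $A_F\asymp z^2\eta$.
Since $z^2\eta\to\infty$, the law of large numbers gives $Ee^{M_F}\sim A_F$. This
evaluates the probability for one block (Lemma \ref{one}). Two blocks, slightly
trimmed, rarely exceed the threshold together (Lemma \ref{two}). It remains to
add up the probabilities (Lemma \ref{count}) and apply Poisson approximation.

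\section{Conclusion}\label{concl}

The limit theorem of AC can be proved without the theory of extremes of random
fields. On blocks of a suitable size the problem reduces to one sum and $2d$
random walks, all of which are handled by the same change of measure. The
argument also weakens the condition on the smallest window and clarifies what is
required of the covariate density.

\appendix

\section{Uniformity over Distributions}\label{unif}

Theorem \ref{main} is the case of a single distribution in the following result,
which corresponds to Theorem A.1 of AC. As in their Assumption B.1, continuity
and positivity of the variance are both taken to be uniform.

\begin{theorem}\label{uniform}
Let $\mathcal P$ be a set of pairs $(P,\theta)$ satisfying (\ref{null}) and
Assumption \ref{assump}, all with the same law of $X_i$, the same $\lambda$,
$M_\lambda$ and $\rho$, and a common positive lower bound and modulus of
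continuity for the $\sigma_j^2$. Then, for every $r$,
\[
\liminf_n\inf_{(P,\theta)\in\mathcal P}P(a_nT_n-b_n\le r)\ge G(r).
\]
Moreover, $P(a_nT_n-b_n\le r)\to G(r)$ uniformly over the pairs in $\mathcal P$
for which every $\mu_j$ vanishes.
\end{theorem}

\section{Proof of Theorem \ref{uniform}}\label{proof}

In this appendix $f$ is bounded; the remaining case, with $d=1$, is in Section
\ref{done}. We use four standard results.
\begin{itemize}
\item \emph{Bernstein.} A binomial variable with mean $\nu$ is farther than
$\sqrt{2\nu x}+x$ from $\nu$ with probability at most $2e^{-x}$.
\item \emph{Doob.} A finite martingale $(S_k)_{k\le m}$ satisfies
$E\max_kS_k^2\le4ES_m^2$.
\item \emph{Berry--Esseen} \citep[Section XVI.5]{Fel}. Let the $\xi_i$ be
independent and let their sum have variance $v^2$. The distribution function of
the sum is within $6v^{-3}\sum_iE|\xi_i-E\xi_i|^3$ of the normal one with the same
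mean and variance.
\item \emph{Chen--Stein} \citep[Theorem 1]{AGG}. Suppose each of finitely many
events $\mathcal E_\alpha$ is independent of the collection of those with indices
outside a set $\mathcal N_\alpha\ni\alpha$. The probability that none occurs
differs from $\exp(-\sum_\alpha P(\mathcal E_\alpha))$ by at most
\[
\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}P(\mathcal E_\alpha)P(\mathcal E_{\alpha'})
+\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}
P(\mathcal E_\alpha\cap\mathcal E_{\alpha'}).
\]
\end{itemize}

Write
\[
t=t_n,\qquad N=nt^d,\qquad p=\lceil(\log t^{-d})^{1/10}\rceil .
\]
Then $p\to\infty$, $p^{10}=O(\log n)$, and $t$ tends to zero faster than any power
of $1/p$. Also $N/(\log n)^3\to\infty$, by Assumption \ref{assump}(c) and because
either $N\ge\sqrt n$ or $\log t^{-d}\ge\frac12\log n$. A \emph{grid rectangle} is
one with vertices in $tp^{-7}\mathbb Z^d$.

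\begin{lemma}\label{design}
Almost every sequence $X_1,X_2,\dots$ has the following properties. No two points
share a coordinate, and no point lies on the boundary of a grid rectangle. Each
compact subset of the interior of $\cX$ lies in $\hX$ for large $n$, so that
$|\hX|\to|\cX|$. Uniformly over grid rectangles $B$,
\begin{equation}\label{counts}
\#B=n\int_Bf+o(n|B|+Np^{-12}).
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $X_i$ has a density. The sequence is a.s.\ dense in
$\cX$, so every interior point of $\cX$ is eventually interior to $\hX$, and
compactness gives the second claim. There are $O((p^7/t)^{2d})=O(n^3)$ distinct
sets $B\cap\cX$. Bernstein's inequality with $x=5\log n$ and the Borel--Cantelli
lemma therefore bound the error in (\ref{counts}) by
$K\{(n|B|\log n)^{1/2}+\log n\}$. This suffices, since $\log n=o(Np^{-12})$.
\end{proof}

It is enough to prove the conclusions of Theorem \ref{main} along an arbitrary
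sequence of pairs in $\mathcal P$. By Fatou's lemma and bounded convergence, we
may do so conditionally on the covariates. Fix a covariate sequence as in Lemma
\ref{design}, at whose points (\ref{null}) and Assumption \ref{assump}(a) hold for
each of these countably many pairs. From now on $P$ and $E$ are conditional on
this sequence, so the $Y_i$ are independent. All error terms are uniform over the
observations, rectangles and blocks involved.

Put $U_{i,j}=\mu_j(X_i)-Y_{i,j}$, $\psi(z)=e^{-z^2/2}/(z\sqrt{2\pi})$ and
\[
S_j(B)=\sum_{X_i\in B}U_{i,j},\qquad V_j(B)=\var S_j(B)\asymp\#B .
\]
The main step is the following version of the theorem, in which means and
variances are known.

\begin{theorem}\label{known}
Suppose that, for each $j$, the thresholds $z_j=z_{j,n}\to\infty$ satisfy
\begin{equation}\label{thr}
|\cX|\,t^{-d}\,\psi(z_j)(z_j^2/2)^{2d}\to\tau_j\in(0,\infty).
\end{equation}
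Then $P\{S_j(R)\le z_jV_j(R)^{1/2}\text{ for all $j$ and all }R\in\cR\}
\to\exp(-\sum_j\tau_j)$.
\end{theorem}

Condition (\ref{thr}) implies $z_j^2\sim2p^{10}$ and $e^{-z_j^2/2}\le Kt^d$. It is
unaffected when $z_j^2$ changes by $o(1)$. One more lemma lets us pass to the
studentized statistic.

\begin{lemma}\label{variance}
Let $\hat V_j(R)=\sum_{X_i\in R}Y_{i,j}^2$. Then
$\sup_{R\in\cR}|\hat V_j(R)/E\hat V_j(R)-1|=o_P(1/\log n)$.
\end{lemma}

\begin{proof}
Drop $j$. Let $u=(2/\lambda)\log n$ and $\zeta_i=Y_i^2\wedge u^2$. With probability
$1-O(1/n)$ we have $\zeta_i=Y_i^2$ for all $i$, and $EY_i^2-E\zeta_i=O(1/n)$. If
$|s|\le\lambda/(2u)$, then $|s|\zeta_i\le\lambda|Y_i|/2$, so
\[
Ee^{s\zeta_i}\le1+sE\zeta_i+s^2E[Y_i^4e^{\lambda|Y_i|/2}]\le\exp(sE\zeta_i+Ks^2).
\]
For small $\varepsilon>0$, Markov's inequality with
$s=\pm\varepsilon/(2K\log n)$ gives
\[
P\Big\{\Big|\sum_{X_i\in R}(\zeta_i-E\zeta_i)\Big|>\frac{\varepsilon\,\#R}{\log n}\Big\}
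\le2\exp\Big(-\frac{\varepsilon^2\,\#R}{4K(\log n)^2}\Big).
\]
Each $R\in\cR$ contains a grid cube of side at least $t/2$, so $\#R\ge\kappa N$.
Rectangles pick out at most $(n+1)^{2d}$ subsets of the sample, and
$N/(\log n)^3\to\infty$. A union bound and $E\hat V(R)\ge\kappa\#R$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}, given Theorem \ref{known}]
Let $y_j=(b_n+r_j)/(2\log\hat c_n)^{1/2}$ and $z_j=y_j(1+y_j^2/n)^{-1/2}$.
Squaring and rearranging shows that, for large $n$, $a_nT_{n,j}-b_n>r_j$ exactly when
\begin{equation}\label{self}
-\sum_{X_i\in R}Y_{i,j}>z_j\hat V_j(R)^{1/2}\quad\text{for some }R\in\cR .
\end{equation}
Since
$z_j^2/2=\log\hat c_n+(2d-\frac12)\log\log\hat c_n-\log(2\sqrt\pi)+r_j+o(1)$,
condition (\ref{thr}) holds with $\tau_j=e^{-r_j}$. Choose
$\varepsilon_n=o(1/\log n)$ such that the suprema in Lemma \ref{variance} are at
most $\varepsilon_n$ on an event whose probability tends to one. The thresholds
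$z_j^\pm=z_j(1\pm\varepsilon_n)^{1/2}$ satisfy (\ref{thr}) with the same $\tau_j$.

Under (\ref{null}), $-\sum_{X_i\in R}Y_{i,j}\le S_j(R)$ and
$E\hat V_j(R)\ge V_j(R)$. On the event just chosen, (\ref{self}) thus implies
$S_j(R)>z_j^-V_j(R)^{1/2}$ for some $R\in\cR$. If $\mu_j$ vanishes, both
inequalities are equalities, and (\ref{self}) holds whenever
$S_j(R)>z_j^+V_j(R)^{1/2}$ for some $R\in\cR$. Apply Theorem \ref{known} to the
$z_j^-$ and to the $z_j^+$.
\end{proof}

\subsection{Proof of Theorem \ref{known}}\label{blocks}

For a \emph{level} $m\in\{0,1,\dots\}^d$, set $\delta_k=tp^{m_k-6}$. A \emph{core}
of level $m$ is a rectangle $C=\prod_k(u_k,v_k)\subseteq\hX$ with
\[
u_k,v_k\in\delta_k\mathbb Z,\qquad p^6-1\le h_k\equiv(v_k-u_k)/\delta_k\le p^7 .
\]
Its \emph{hull} is $H=\prod_k(u_k-\delta_k,v_k+\delta_k)$, and its \emph{block} $Q$
is the set of rectangles $R$ with $C\subseteq R\subseteq H$. Every $R\in\cR$ belongs
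to a block: choose $m_k$ so that the $k$th side lies in
$[tp^{m_k},tp^{m_k+1})$, and round the endpoints inward.

The points of $H$ with exactly one coordinate outside its interval $(u_k,v_k)$
form $2d$ \emph{slabs} $F$, one for each face of $C$. We write $h_F=h_k$ for the
two slabs in direction $k$, so that $|F|=|C|/h_F$. The rest of $H\setminus C$ is
the \emph{corner set} $D$, and $|D|\le Kp^{-12}|C|$.

Call $Q$ \emph{regular} if $m=0$, all $h_k\ge p^6$, and $H\subseteq\hX$. In this
case $Q\subseteq\cR$ and all $\delta_k$ equal $\delta=tp^{-6}$. The \emph{trimmed}
block $Q^\circ\subseteq Q$ has the same core, but its hull extends only
$\delta(1-1/p)$ beyond the core. Let $\mathcal E_{Q,j}$ be the event that
$S_j(R)>z_jV_j(R)^{1/2}$ for some $R\in Q$, and define $\mathcal E^\circ_{Q,j}$
in the same way from $Q^\circ$. With $\bar f(B)$ the average of $f$ on $B$, put
\[
w_Q=\frac{t^d}{|\cX|}\prod_{k=1}^dh_k^{-2},\qquad
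g_Q=\prod_F\frac{\bar f(F)}{\bar f(C)} .
\]

\begin{lemma}\label{one}
For every block, $P(\mathcal E_{Q,j})\le Kw_Q$. For regular blocks,
$P(\mathcal E_{Q,j})\sim P(\mathcal E^\circ_{Q,j})\sim\tau_jw_Qg_Q$.
\end{lemma}

\begin{lemma}\label{two}
If $Q$ and $Q'$ are regular and $(Q,j)\ne(Q',j')$, then
$P(\mathcal E^\circ_{Q,j}\cap\mathcal E^\circ_{Q',j'})\le Kt^de^{-\kappa p^2}$.
\end{lemma}

\begin{lemma}\label{count}
The sum of $w_Qg_Q$ over regular blocks tends to one. The sum of $w_Q$ over all
other blocks tends to zero.
\end{lemma}

These lemmas are proved in the next three subsections. To deduce the theorem, let
$\mathcal E$ be the event that $S_j(R)>z_jV_j(R)^{1/2}$ for some $j$ and some
$R\in\cR$. Then
\[
\bigcup_{j,\ Q\text{ regular}}\mathcal E^\circ_{Q,j}\ \subseteq\ \mathcal E\
\subseteq\ \bigcup_{j,\ Q}\mathcal E_{Q,j}.
\]
The probabilities of the two unions differ by at most
$\sum_{j,Q}P(\mathcal E_{Q,j})-\sum_{j,Q\text{ regular}}P(\mathcal E^\circ_{Q,j})$.
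By Lemmas \ref{one} and \ref{count}, both sums tend to $\sum_j\tau_j$. So it is
enough to treat the union on the left.

Apply the Chen--Stein bound, with two indices as neighbors when their hulls meet.
There are $O(p^{13d}t^{-d})$ indices, each with $O(p^{14d})$ neighbors. By Lemmas
\ref{one} and \ref{two}, the error is at most
\[
Kp^{27d}t^{-d}\big(t^{2d}+t^de^{-\kappa p^2}\big)\to0 .
\]
This proves Theorem \ref{known}. \qed

\subsection{Proof of Lemma \ref{one}}\label{onesec}

Fix $j$ and drop it. We treat blocks and trimmed blocks together; for a trimmed
block, $H$, $F$ and $D$ are formed from the smaller hull. By (\ref{counts}),
\begin{equation}\label{sizes}
\#C\asymp n|C|\ge\kappa N,\qquad \#F\le K\,\#C/h_F,\qquad \#D\le Kp^{-12}\,\#C .
\end{equation}

\paragraph{The likelihood ratio.} Define
\[
\beta=z/V(C)^{1/2},\qquad\xi_i=\beta U_i-\log Ee^{\beta U_i},\qquad
\ell(B)=\sum_{X_i\in B}\xi_i ,
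\]
and let $P^*$ have density $e^{\ell(H)}$ with respect to $P$. The $\xi_i$ remain
independent under $P^*$. We have $\beta\to0$, so Assumption \ref{assump}(a) and
Taylor's theorem give, for $X_i\in H$ and $s_i=\beta^2\sigma^2(X_i)$,
\[
\log Ee^{\beta U_i}=\tfrac12s_i+O(\beta^3),\qquad
E^*\xi_i=\tfrac12s_i+O(\beta^3),\qquad\var^*\xi_i=s_i+O(\beta^3),
\]
and $E^*|\xi_i|^3=O(\beta^3)$. The cubic terms are negligible even after summation
over $H$, because
\begin{equation}\label{cubic}
\beta^3\,\#H=O(z^3/\sqrt N)\to0
\end{equation}
by Assumption \ref{assump}(c).

The inequality $S(R)>zV(R)^{1/2}$ can be rewritten as
\[
\beta S(R)-\tfrac12\beta^2V(R)>\tfrac12z^2-\tfrac12\{\beta V(R)^{1/2}-z\}^2 .
\]
For $R$ in the block, the left side is $\ell(R)+o(1)$, and
$\beta V(R)^{1/2}-z=O(zp^{-6})\to0$ by (\ref{sizes}). Let
$M=\max_R\ell(R\setminus C)$, which is independent of $\ell(C)$. For some nonrandom
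$\epsilon_n\to0$, the exceedance event of the block therefore lies between the two
events
\begin{equation}\label{sandwich}
\{\ell(C)+M>z^2/2\pm\epsilon_n\}.
\end{equation}

\paragraph{The core.} Under $P^*$, $\ell(C)$ has mean $z^2/2+o(1)$ and variance
$z^2+o(1)$. By Berry--Esseen and (\ref{cubic}), its distribution function is
within $o(1/z)$ of the corresponding normal one. For every real $b$,
\[
P\{\ell(C)>b\}=E^*[e^{-\ell(C)};\ell(C)>b]
=e^{-b}\int_0^\infty e^{-s}P^*\{b<\ell(C)\le b+s\}\,ds .
\]
The normal density is at most $(1+o(1))/(z\sqrt{2\pi})$ everywhere, and is
asymptotic to this value within distance $O(p^4)=o(z)$ of $z^2/2$. Since
$\int_0^\infty se^{-s}ds=1$,
\begin{equation}\label{core}
P\{\ell(C)>z^2/2-y\}\le(1+o(1))\psi(z)e^y\quad\text{uniformly in }y\in\mathbb R,
\end{equation}
with asymptotic equality uniformly in $|y|\le Kp^4$.

\paragraph{The slabs.} The set $R\cap F$ depends on the position of just one face
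of $R$. As that face moves outward, observations enter one at a time. Thus
$M_F=\max_R\ell(R\cap F)$ is the maximum of a walk with independent steps $\xi_i$,
started at zero. Put
\[
A_F=\tfrac12\beta^2V(F)\le Kz^2/h_F\le Kp^4 .
\]
Under $P^*$, the means of the steps and their absolute values both sum to
$A_F+o(1)$, and the variances sum to $2A_F+o(1)$. For $y\ge0$, let $L_y$ be the
first value of the walk above $y$. Changing measure on the event that this occurs
at a given step, and summing over steps, gives
\begin{equation}\label{wald}
e^yP(M_F>y)=E^*[e^{-(L_y-y)};M_F>y].
\end{equation}
The right side is at most $P^*(M_F>y)$. Integrating, and applying Doob's
inequality to the centered walk under $P^*$, we get
\begin{equation}\label{slabup}
Ee^{M_F}=1+\int_0^\infty e^yP(M_F>y)\,dy\le1+E^*M_F\le A_F+K(1+A_F^{1/2}).
\end{equation}

Suppose now that $A_F\to\infty$, and fix $\varepsilon\in(0,1)$. By Chebyshev's
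inequality and (\ref{cubic}), with $P^*$-probability tending to one the walk ends
above $(1-\varepsilon)A_F$ and has no step larger than $\varepsilon$. Hence
(\ref{wald}) is at least $e^{-\varepsilon}-o(1)$ for
$0\le y\le(1-\varepsilon)A_F$. As $\varepsilon$ is arbitrary,
\begin{equation}\label{slablow}
Ee^{M_F\wedge A_F}=1+\int_0^{A_F}e^yP(M_F>y)\,dy\ge(1-o(1))A_F .
\end{equation}

\paragraph{The corners.} Let $\Delta=\max_R|e^{\ell(R\cap D)}-1|$. For a half space
$\Pi$, let $E_\Pi$ be conditional expectation given the $Y_i$ with $X_i\in\Pi$.
Write $R=\Pi_1\cap\dots\cap\Pi_{2d}$, with one half space for each face. Since
$Ee^{\xi_i}=1$,
\[
e^{\ell(R\cap D)}-1=E_{\Pi_1}\cdots E_{\Pi_{2d}}(e^{\ell(D)}-1).
\]
Each $\Pi_a$ runs through a nested family, so by Doob's inequality the operator
$\varphi\mapsto\sup_{\Pi_a}E_{\Pi_a}|\varphi|$ at most doubles the $L^2$ norm. Using
this $2d$ times,
\begin{equation}\label{corner}
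E\Delta^2\le4^{2d}(Ee^{2\ell(D)}-1)\le4^{2d}(e^{K\beta^2\#D}-1)=O(p^{-2}),
\end{equation}
where the last step uses $\beta^2\#D=O(z^2p^{-12})$.

\paragraph{Combining the pieces.} The variables $\ell(C)$, $\Delta$ and the $M_F$
are independent, and $e^M\le(1+\Delta)\prod_Fe^{M_F}$. By (\ref{slabup}) and
(\ref{corner}),
\begin{equation}\label{EM}
Ee^M\le(1+o(1))\prod_F\{A_F+K(1+A_F^{1/2})\}\le K\prod_F(z^2/h_F)\le Kp^{8d}.
\end{equation}
By (\ref{sandwich}) and (\ref{core}), the probability of an exceedance is at most
$(1+o(1))\psi(z)Ee^M$. With (\ref{thr}), this is at most $Kw_Q$.

Now let $Q$ be regular. Its hull has diameter $O(pt)\to0$. So (\ref{counts}) and
the uniform continuity of $\sigma^2$ give
\begin{equation}\label{ratio}
\frac{V(B)}{V(C)}\sim\frac{|B|\,\bar f(B)}{|C|\,\bar f(C)}
\quad\text{for grid rectangles $B\subseteq H$ with }|B|\ge p^{-8}|C| .
\end{equation}
Trimming a slab changes the integral of $f$ over it by a factor $1-O(1/p)$. For
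both $Q$ and $Q^\circ$, it follows that $A_F\ge\kappa p^3\to\infty$ and, by
(\ref{thr}), that $\psi(z)\prod_FA_F\sim\tau w_Qg_Q$. The first inequality in
(\ref{EM}) now gives the required upper bound.

For the lower bound, the $2d$ faces can be placed separately, so one rectangle
attains all the $M_F$. On the event $\{\Delta\le p^{-1/2}\}$, whose probability
tends to one, we thus have $M\ge\sum_F(M_F\wedge A_F)-o(1)$. This sum lies in
$[0,Kp^4]$, where (\ref{core}) is an asymptotic equality. By (\ref{sandwich}),
independence and (\ref{slablow}), the probability of an exceedance is at least
\[
(1-o(1))\psi(z)\prod_FEe^{M_F\wedge A_F}\ge(1-o(1))\psi(z)\prod_FA_F .
\]
This matches the upper bound. \qed

\subsection{Proof of Lemma \ref{two}}

Use the notation of Section \ref{onesec} for $(Q^\circ,j)$, and add primes for the
other trimmed block and its component. We will write
\[
\ell(C)+M+\ell'(C')+M'=J_0+J+J',
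\]
where $J_0$ is independent of $(J,J')$, $Ee^{J_0/2}\le Ke^{-\kappa p^2}$,
$Ee^J=Ee^M$ and $Ee^{J'}=Ee^{M'}$. By (\ref{sandwich}), Markov's inequality,
Cauchy--Schwarz and (\ref{EM}), the joint probability is then at most
\[
Ke^{-(z^2+z'^2)/4}\,Ee^{J_0/2}\,(Ee^M\,Ee^{M'})^{1/2}\le Kt^dp^{8d}e^{-\kappa p^2},
\]
which proves the lemma after decreasing $\kappa$.

Suppose first that $C\ne C'$. After exchanging the blocks and reflecting an axis
if necessary, $v_k\ge v_k'+\delta$ for some $k$. The strip
$B=\{x\in C:x_k>v_k-\delta/p\}$ then misses the trimmed hull of $C'$. Take
$J_0=\ell(B)$, $J=\ell(C\setminus B)+M$ and $J'=\ell'(C')+M'$. As
$|B|\ge p^{-8}|C|$, (\ref{ratio}) gives $\beta^2V(B)\ge\kappa z^2p^{-8}\ge\kappa p^2$.
By (\ref{cubic}), $\log Ee^{J_0/2}=-\beta^2V(B)/8+o(1)$, as required.

If $C=C'$, then $j\ne j'$. Take $J_0=\ell(C)+\ell'(C)$, $J=M$ and $J'=M'$. The same
Taylor expansion gives
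\[
\log Ee^{J_0/2}=-\tfrac18\var\{\beta S_j(C)-\beta'S_{j'}(C)\}+o(1).
\]
By Assumption \ref{assump}(a.iii) and Cauchy--Schwarz, the variance is at least
$z^2+z'^2-2\rho zz'\ge(1-\rho)z^2$, which exceeds $\kappa p^2$. \qed

\subsection{Proof of Lemma \ref{count}}

For a given level and shape $(h_1,\dots,h_d)$, the lowest $\delta_1\times\dots\times
\delta_d$ cells of the cores are disjoint subsets of $\cX$. So there are at most
$|\cX|/\prod_k\delta_k$ such cores. Since $\sum_{h=p^6-1}^{p^7}h^{-2}\sim p^{-6}$,
\[
\sum_Qw_Q\le(1+o(1))\sum_mp^{-(m_1+\dots+m_d)}\to1 .
\]
Hulls of level $0$ have diameter $O(pt)\to0$. By Lemma \ref{design}, each shape with
all $h_k\ge p^6$ therefore occurs in $(|\cX|-o(1))\delta^{-d}$ regular blocks. Hence
the sum of $w_Q$ over regular blocks tends to one, and the remaining sum tends to
zero.

If $f$ is continuous, $g_Q\to1$ uniformly over regular blocks and we are done. In
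general, the bounds on $f$ give $|g_Q-1|\le K\sum_F|\bar f(F)-\bar f(C)|$. Choose a
continuous $\varphi$ with $\int_\cX|f-\varphi|\le\varepsilon$. Fix a shape and a face.
The sets $F$ and $C$ are unions of $\delta$-cells, and the translates of such a set
$B$ by $\delta\mathbb Z^d$ cover almost every point $|B|/\delta^d$ times. Comparing $f$
with $\varphi$, and summing over the regular blocks of this shape, we get
\[
\delta^d\sum_Q|\bar f(F)-\bar f(C)|\le2\varepsilon+o(1)
\]
uniformly in the shape. Thus $\sum_{Q\text{ regular}}w_Q|g_Q-1|\le K\varepsilon+o(1)$,
and $\varepsilon$ is arbitrary. \qed

\section{Unbounded Densities}\label{unb}

This appendix concerns densities that the statement in AC allows but their proof
does not cover.

\subsection{One Covariate}\label{done}

Let $d=1$ and let $\Gamma$ be the distribution function of $X_i$. Replace $X_i$ by
the uniform variable $\Gamma(X_i)$. Since $\Gamma^{-1}$ is Lipschitz, Assumption
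\ref{assump}(a) still holds uniformly. The family $\cR$ becomes a family $\cR'$ of
intervals, each of length at least $f_0t$.

Build the grid and the blocks with $f_0t$ in place of $t$, leaving $p$, (\ref{thr})
and $w_Q=t/(|\cX|h^2)$ as they were. Keep only the blocks that contain a member of
$\cR'$, and call a block regular only if, in addition to the earlier requirements,
its core is in $\cR'$. Now $g_Q=1$. Appendix \ref{proof} applies as written, except
that Lemma \ref{count} must be checked again. We show that $\sum w_Q\to1$, both over
the kept blocks and over the regular ones.

Levels $m\ge1$ contribute $O(1/p)$, as before. At level $0$, either sum equals
$|\cX|^{-1}\int_0^1q_n(u)\,du$. Here $q_n(u)=(t/\delta)\sum h^{-2}$, summed over the
blocks in question whose core begins at $\delta\lfloor u/\delta\rfloor$, and
$q_n\le2/f_0$ for large $n$. Almost every $u$ equals $\Gamma(x)$ for an interior
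point $x$ with $\Gamma'(x)=f(x)$. If $\Gamma(x')$ is within $2\delta$ of such a $u$,
then $x'=x+o(t)$, and so $\Gamma(x'+t)-\Gamma(x')\sim tf(x)$. In both sums $h$
therefore runs from $(1+o(1))tf(x)/\delta$ to $p^7$, which gives $q_n(u)\to1/f(x)$.
By bounded convergence and the substitution $u=\Gamma(x)$, we have
$\int_0^1q_n\to|\cX|$. This completes the proof of Theorem \ref{uniform}. \qed

\subsection{A Counterexample with Two or More Covariates}

\begin{theorem}
Let $d\ge2$, $t_n=n^{-1/(2d)}$, and let $Y_i$ be standard normal and independent of
$X_i$. There is a density on $[-1,1]^d$, bounded away from zero, for which
$\liminf_nP(a_nT_n-b_n\le r)=0$ for every $r$.
\end{theorem}

\begin{proof}
For each $s=16^{-k}$, $k\ge1$, let $q=s^{1/2-d}$, an integer. In the cube
$(4s,7s)^d$ define, for $1\le l\le q$,
\[
A_l=s\Big[\Big(4+\frac{l-1}q,\,4+\frac lq\Big)\times
\Big(5-\frac lq,\,5-\frac{l-1}q\Big)\times(4,7)^{d-2}\Big],\qquad
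B_l=A_l+(2s,2s,0,\dots,0).
\]
The cubes for different $k$ are disjoint. The smallest rectangle $R_{ll'}$
containing $A_l$ and $B_{l'}$ has all sides at least $s$ and meets none of the other
sets $A$ or $B$. Start with Lebesgue measure on $[-1,1]^d$ and add mass $s^{d-1/4}$,
spread uniformly, to each $A_l$ and $B_l$. The total added mass is
$\sum_k2s^{1/4}=2$. Normalize to obtain the law of $X_i$.

Take $n=s^{-2d}$, so that $t_n=s$, and let $k\to\infty$. The cube lies in $\hX$ with
probability tending to one. Each of its $2q$ sets has expected count
$\nu\asymp s^{-d-1/4}$. By Chernoff and union bounds, the counts and the sums of
$Y_i^2$ over these sets are uniformly $(1+o_P(1))\nu$. Over the rest of the cube,
both are $O_P(ns^d)=o_P(\nu)$.

Given the covariates, the standardized sums of $Y_i$ over the $2q$ sets are iid
standard normal. Choose the $A_l$ and the $B_{l'}$ with the smallest ones. Each of
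these two minima is $-(1+o_P(1))(2\log q)^{1/2}$. Given also this choice, the sum
over the rest of $R_{ll'}$ is centered normal with variance $o_P(\nu)$. Hence
\[
\sqrt n\,T_n\ge(1+o_P(1))\frac{2(2\nu\log q)^{1/2}}{(2\nu)^{1/2}}
=(1+o_P(1))\{(4d-2)\log(1/s)\}^{1/2}.
\]
The threshold $\sqrt n\,(b_n+r)/a_n$ is $(1+o_P(1))\{2d\log(1/s)\}^{1/2}$, and
$4d-2>2d$.
\end{proof}

\end{document}
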